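# Undoing ontic and epistemic change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ditmarsch and Kooi showed that, under mild conditions, events combining ontic and epistemic change can transform any finite information state into any other. Someone who knows in which state an event was executed can therefore usually undo it. We ask when an event can be undone without that knowledge. Call an event *reversible* if one further event restores every initial state, up to bisimilarity, and *lossless* if its result determines the initial state. For events that are executable in every state, in a language with infinitely many atoms, we prove three results. (i) On the class of all Kripke models, an event whose pre- and postconditions do not involve common knowledge is lossless iff it is reversible, and this is decidable. Such an event has a two-sided inverse and merely relabels the unravelling of the model. (ii) On two-agent S5 models reversibility is undecidable, and in fact $\Sigma^0_1$-complete, already for S5 events with propositional pre- and postconditions. (iii) For the same models and events, losslessness is $\Pi^0_2$-hard. Hence some of these events destroy no information and still cannot be undone.

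## 1 Introduction

Dynamic epistemic logic describes how events change what agents know and believe [4]. Once events may also change facts [5, 9], they can take knowledge away as well as provide it. Van Ditmarsch and Kooi [9] determined how far this goes: subject to a seriality condition and a finiteness condition on the atoms, any finite epistemic state can be turned into any other by a single event. They conclude that the present state says next to nothing about its own history.

Their theorem also provides a way back from the result of an event to the initial state. However, the event that leads back contains a complete copy of that state. Suppose that we know which event took place, but not where. Can we still return?

**Example 1.** A coin lies under a cup between Anne and Bill. Consider three events.

1. Bill turns the coin over without anyone seeing its faces, and this is common knowledge.
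2. Bill does the same, while Anne believes that nothing happens.
3. Bill does the same, and it is common knowledge that Anne cannot tell whether he did.

Each of the first two events is undone by repeating it, whatever the agents believed at first. The third cannot be undone in this uniform way. Suppose the coin shows heads. It may be common knowledge that both agents know the face, or common knowledge that only Bill does. The third event gives bisimilar results in these two situations, and no later event can separate them again.

The example suggests that an event can be undone unless it merges two different states, and that one can check which is the case. We show that both suggestions are right for arbitrary Kripke models and wrong for the usual models of knowledge. Undoing actions has been studied in classical planning [10, 20] and for cellular automata [2, 18]. We know of no earlier treatment for update models.

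Section 2 contains the logic, the definition of reversal, and two tools. Section 3 contains the results, all for updates that are executable everywhere and for an infinite supply of atoms. Theorem 12 treats all Kripke models, for updates without common knowledge in their conditions. Theorem 21 treats two-agent S5 models. Section 4 discusses related work.

## 2 A logic of change and its reversal

We use the logic of [9], with slightly lighter notation.

### 2.1 Language

**Definition 2 (Language).** Fix a finite non-empty set $A$ of agents and a countably infinite set $P$ of atoms. Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid [a]\varphi \mid [B^*]\varphi \mid [\mathsf U]\varphi,$$
where $p\in P$, $a\in A$, $B\subseteq A$, and $\mathsf U$ is an update (Definition 4). A formula is *basic* if it contains no $[B^*]$ and no $[\mathsf U]$. It is *propositional* if it contains no modality at all.

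Diamonds are the duals of boxes, and $\oplus$ is exclusive disjunction, or addition modulo 2. A formula *over* $D$ uses only atoms from $D$.

### 2.2 Structures

**Definition 3 (Epistemic model).** A model $M=(S,R,V)$ has a non-empty set $S$ of states, a relation $R(a)$ on $S$ for each agent, and a set $V(p)\subseteq S$ for each atom. A pair $(M,s)$ with $s\in S$ is an *epistemic state*. The class of all epistemic states is $\mathcal K$. The subclass in which all relations are equivalence relations is $\mathcal{S}5$.

Bisimilarity is defined as usual. A *path* $s_0,\dots,s_k$ comes with agents $a_1,\dots,a_k$ such that $(s_{j-1},s_j)\in R(a_j)$. A *tree* is a model with a root from which there is exactly one path to every state. By unravelling, every epistemic state is bisimilar to the root of a tree.

**Definition 4 (Update).** An update $\mathsf U=(E,\mathsf R,\mathsf{pre},\mathsf{post},e_0)$ consists of

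- a finite set $E$ of events, with an actual event $e_0$;
- a relation $\mathsf R(a)$ on $E$ for each agent;
- a formula $\mathsf{pre}(e)$ for each event;
- a formula $\mathsf{post}(e)(p)$ for each event and atom, equal to $p$ for all but finitely many $p$.

We write $p:=\varphi$ for a postcondition, and $\mathsf U_e$ for $\mathsf U$ with $e$ as its actual event. An update is *total* if $\mathsf{pre}(e_0)=\top$. It is *basic*, or *propositional*, if all its conditions are. It is *S5* if its relations are equivalence relations, and *public* if it is S5 and has one event.

An atom is *mentioned* in $\mathsf U$ if it occurs in a precondition, or on either side of a postcondition other than $p:=p$. Only finitely many atoms are mentioned.

### 2.3 Semantics

**Definition 5 (Execution).** The model $M\otimes\mathsf U$ consists of the pairs $(s,e)$ with $M,s\models\mathsf{pre}(e)$. Pairs are related for $a$ iff both components are, and $p$ holds at $(s,e)$ iff $M,s\models\mathsf{post}(e)(p)$. If $M,s\models\mathsf{pre}(e_0)$, then $\mathsf U$ is *executable* in $(M,s)$, with *result* $(M\otimes\mathsf U,(s,e_0))$.

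The formula $[\mathsf U]\varphi$ says that the result, if there is one, satisfies $\varphi$. The boxes $[a]$ and $[B^*]$ range over $R(a)$ and over the reflexive transitive closure of $\bigcup_{a\in B}R(a)$. We use the following known facts.

- **(F1)** Execution preserves bisimilarity. From $\mathsf U$ and $\mathsf W$ one can compute a composition $\mathsf U;\mathsf W$, whose events are pairs of events and whose effect is that of $\mathsf U$ followed by $\mathsf W$ [9].
- **(F2)** If $\mathsf U$ and $\psi$ are basic, then $[\mathsf U]\psi$ is equivalent to a basic formula [9]. So a composition of basic updates may be taken to be basic.
- **(F3)** On both $\mathcal K$ and $\mathcal S5$, satisfiability is decidable and satisfiable formulas have finite models. Indeed, the language translates effectively into PDL [5], and PDL with converse has both properties [17]. For $\mathcal S5$, replace each atomic program $a$ by $(a\cup a^{-1})^*$.
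- **(F4)** Basic formulas are compact on $\mathcal K$ and on $\mathcal S5$. Every model has an elementary extension that is *modally saturated*: a set of basic formulas that is finitely satisfiable among the $a$-successors of a state is satisfied at one of them. States of modally saturated models that agree on all basic formulas are bisimilar [7, Chapter 2].

### 2.4 Reversal

**Definition 6 (Lossless, reversible).** Let $\mathsf U$ be a total update and $\mathcal C$ a class of epistemic states.

- $\mathsf U$ is *lossless* on $\mathcal C$ if any two states in $\mathcal C$ with bisimilar results are bisimilar.
- An update $\mathsf W$ *reverses* $\mathsf U$ on $\mathcal C$ if, in every $(M,s)\in\mathcal C$, the update $\mathsf U;\mathsf W$ is executable with a result bisimilar to $(M,s)$. If there is such a $\mathsf W$, then $\mathsf U$ is *reversible* on $\mathcal C$.

No restriction is placed on $\mathsf W$. By (F1), reversible updates are lossless.

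Our first tool checks a proposed reversal. For an event $e$ of an update $\mathsf Y$, let
$$\mathsf{keep}_e=\bigwedge_{p\text{ mentioned in }\mathsf Y}(\mathsf{post}(e)(p)\leftrightarrow p)\ \wedge\ \bigwedge_{a\in A}[a]\bigvee_{(e,f)\in\mathsf R(a)}\mathsf{pre}(f).$$
Say that $\mathsf Y$ *keeps* $(M,s)$ if it is executable there and $M,t\models\mathsf{keep}_e$ for every $(t,e)$ reachable from $(s,e_0)$.

**Proposition 7.**

1. If $\mathsf Y$ keeps $(M,s)$, then its result is bisimilar to $(M,s)$. The converse holds if any two states of $M$ differ on an atom not mentioned in $\mathsf Y$.
2. For $\mathcal C=\mathcal K$ or $\mathcal S5$, it is decidable whether $\mathsf W$ reverses $\mathsf U$ on $\mathcal C$. It does so iff it does so on the finite members of $\mathcal C$.

*Proof.* (1) The formulas $\mathsf{keep}_e$ state the atoms and back conditions for the projection $(t,e)\mapsto t$ on reachable pairs. The forth condition always holds. Conversely, under the extra assumption a bisimulation can link $(t,e)$ only to $t$. By the forth condition it does so for every reachable pair, and the other two conditions give $\mathsf{keep}_e$.

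(2) Let $\mathsf Y=\mathsf U;\mathsf W$. Obtain $\mathsf Y'$ by adding $q:=\mathsf{keep}_e$ to each event $e$, where $q$ is not mentioned in $\mathsf Y$. Then $\langle\mathsf Y'\rangle[A^*]q$ holds exactly in the states that $\mathsf Y$ keeps. If this formula is valid on $\mathcal C$, then $\mathsf W$ reverses $\mathsf U$. Otherwise it fails in a finite member of $\mathcal C$. It still fails after we use unmentioned atoms to give all states different names, and by (1) the reversal then fails in that finite state. Now apply (F3). ∎

In particular, reversibility on $\mathcal K$ and on $\mathcal S5$ is recursively enumerable. Our second tool is a standard compactness argument.

**Proposition 8.** Let $\mathcal C=\mathcal K$ or $\mathcal S5$, let $\mathsf U$ be basic, and let $\varphi,\varphi'$ be basic formulas implying $\mathsf{pre}(e)$ and $\mathsf{pre}(e')$, respectively. Let $\Gamma$ consist of the results of $\mathsf U_e$ in the $\varphi$-states of $\mathcal C$, and $\Gamma'$ of the results of $\mathsf U_{e'}$ in its $\varphi'$-states. If no member of $\Gamma$ is bisimilar to a member of $\Gamma'$, then some basic formula is true throughout $\Gamma$ and false throughout $\Gamma'$.

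*Proof.* If $M$ is modally saturated, so is $M\otimes\mathsf U$. For let $\Sigma$ be finitely satisfiable among the $a$-successors of a pair $(s,g)$. As $E$ is finite, one $a$-successor $f$ of $g$ serves for all finite subsets of $\Sigma$. By (F2) and saturation, some $a$-successor of $s$ satisfies $\mathsf{pre}(f)$ and all $[\mathsf U_f]\psi$ with $\psi\in\Sigma$.

It follows that no member of $\Gamma$ agrees with a member of $\Gamma'$ on all basic formulas. Otherwise saturated extensions of the two initial states would have bisimilar results.

So for each $N\in\Gamma$ the set $\{\varphi'\}\cup\{[\mathsf U_{e'}]\psi : \psi\text{ basic},\ N\models\psi\}$ is unsatisfiable in $\mathcal C$. By compactness some basic $\psi_N$ is true in $N$ and false throughout $\Gamma'$. The set $\{\varphi\}\cup\{[\mathsf U_e]\neg\psi_N : N\in\Gamma\}$ is also unsatisfiable in $\mathcal C$, so a finite disjunction of the $\psi_N$ is as required. ∎

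## 3 Semantic results

### 3.1 Reversal on arbitrary models

An update can delete a possibility, duplicate it, or change its facts. We show that a lossless total basic update can only do the last. It cannot decrease the number of possibilities without merging states. It cannot increase that number either, because it permutes each of a family of finite sets of trees.

**Definition 9 (Relabelling).** A *run* of $\mathsf U$ over a path $s_0,\dots,s_k$ in $M$ is a sequence of events $e_0,\dots,e_k$, starting with the actual event, such that $(s_0,e_0),\dots,(s_k,e_k)$ is a path in $M\otimes\mathsf U$ with the same agents. A total update is a *relabelling* if, in every model,

- every run over a path can be continued over every extension of that path, and
- all runs over a path give the last pair the same valuation.

For a relabelling $\mathsf U$ and a tree $M$, let $M^{\mathsf U}$ be the same tree with the valuations given by the runs from the root. Projection to the first component shows:
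$$\text{if a run from the root ends with } e \text{ at } t,\text{ then } (M\otimes\mathsf U,(t,e)) \text{ is bisimilar to } (M^{\mathsf U},t).\tag{1}$$

Let $\mathbb F$ be the least set containing all pairs $(v,(S_a)_{a\in A})$ in which $v\subseteq P$ and all $S_a\subseteq\mathbb F$ are finite. It is a model: the valuation of this pair is $v$, and its set of $a$-successors is $S_a$. Distinct elements of $\mathbb F$ are not bisimilar, and each unravels to a finite tree.

Given a finite $D\subseteq P$ and a number $d$, any path $s_0,\dots,s_k$ in any model can be *truncated* to a path in $\mathbb F$. Replace $s_j$ by the element that represents its unravelling, restricted to $D$ and cut off at depth $d+k-j$. This preserves, at each $s_j$, all basic formulas over $D$ of modal depth at most $d$.

**Proposition 10.** A total basic update $\mathsf U$ that is lossless on $\mathcal K$ is a relabelling. Moreover, every element of $\mathbb F$ is bisimilar to a result of $\mathsf U$.

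*Proof.* Let $D$ be the set of atoms mentioned in $\mathsf U$. For $t\in\mathbb F$ satisfying $\mathsf{pre}(e)$, let $\mathsf U_e(t)$ be the element of $\mathbb F$ bisimilar to the result of $\mathsf U_e$ in $t$. For finite $D'\supseteq D$, the elements of height at most $h$ in which only atoms from $D'$ occur form a finite set $\mathbb F(D',h)$. The map $\mathsf U_{e_0}$ sends this set injectively into itself, and so permutes it. This proves the second claim.

The *image* of a run $e_0,\dots,e_k$ over a path $t_0,\dots,t_k$ in $\mathbb F$ is the path $\mathsf U_{e_0}(t_0),\dots,\mathsf U_{e_k}(t_k)$ with the same agents. Every path from $\mathsf U_{e_0}(t_0)$ arises in this way. We prove by induction:

> $(I_k)$ Every path in $\mathbb F$ of length at most $k$ has exactly one image, and different such paths from the same state have different images.

The case $k=0$ holds by totality. Assume $(I_k)$. Fix a path $t_0,\dots,t_k$, a run $e_0,\dots,e_k$ over it, and an agent $a$. Let $S$ be the set of $a$-successors of $t_k$. For $u\in S$ put
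$$O(u)=\{\mathsf U_f(u) : (e_k,f)\in\mathsf R(a),\ u\models\mathsf{pre}(f)\}.$$
The set of $a$-successors of $\mathsf U_{e_k}(t_k)$ is $\bigcup_{u\in S}O(u)$.

Fix $u\in S$ and an atom $q\notin D$ that does not occur in $t_0$. Let $u'$ be $u$ with $q$ added to its valuation. Obtain $t_k^+$ from $t_k$ by replacing $S$ with $S\cup\{u'\}$, and $t_k^-$ by replacing $S$ with $(S\setminus\{u\})\cup\{u'\}$. For $j<k$, obtain $t_j^\pm$ from $t_j$ by replacing its successor $t_{j+1}$ on the path with $t_{j+1}^\pm$. Since $q$ is new, $t_0^+\neq t_0^-$. The states $t_j$, $t_j^+$ and $t_j^-$ are bisimilar apart from $q$, so the three paths have the same runs. We draw two conclusions.

First, *$O(u)$ does not depend on the run*. By $(I_k)$, the element $\mathsf U_{e_k}(t_k^-)$ does not depend on it. Its $a$-successors that satisfy $q$ are exactly the members of $O(u)$ with $q$ added.

Second, *$O(u)$ has a member that lies in no $O(w)$ with $w\in S\setminus\{u\}$*. Otherwise $\mathsf U_{e_k}(t_k^+)=\mathsf U_{e_k}(t_k^-)$. For $j<k$, by $(I_k)$, the only successor that $t_{j+1}^\pm$ contributes to $\mathsf U_{e_j}(t_j^\pm)$ is $\mathsf U_{e_{j+1}}(t_{j+1}^\pm)$. The other successors, and the valuation, are the same for both signs. Working back along the path we get $\mathsf U_{e_0}(t_0^+)=\mathsf U_{e_0}(t_0^-)$, contrary to losslessness.

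Therefore
$$\Big|\bigcup_{u\in S}O(u)\Big|\ \ge\ |S|,\tag{2}$$
with equality only if the $O(u)$ are distinct singletons. Let $n(t)$ be the number of paths of length $k+1$ from $t$. Summing (2) over all agents and all paths of length $k$ from $t$, and using $(I_k)$, gives $n(\mathsf U_{e_0}(t))\ge n(t)$. Since $\mathsf U_{e_0}$ permutes $\mathbb F(D',h)$, the two sides have the same sum over that set. So they are equal for every $t$, and (2) is always an equality. This proves $(I_{k+1})$.

As the sets $O(u)$ are non-empty for every run, both conditions of Definition 9 hold in $\mathbb F$. By truncation they hold in all models. ∎

We next build the inverse. It walks down the relabelled tree, and at each node it recovers enough about the original node to know which event was executed there.

**Proposition 11.** Let $\mathsf U$ be total, basic, and lossless on $\mathcal K$. There is a total basic update $\mathsf W$ such that $\mathsf W$ reverses $\mathsf U$, and $\mathsf U$ reverses $\mathsf W$, on $\mathcal K$.

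*Proof.* Let $D$ be as before, and let $d\ge1$ bound the modal depth of the conditions of $\mathsf U$. The *profile* of a state is the set of basic formulas over $D$ of depth at most $d$ that it satisfies. There are finitely many profiles, and each is defined by a basic formula.

A *context* is a triple $c=(e,\tau,a)$, with $a\in A$, such that some run ends with $e$ at a state of profile $\tau$. A profile $\sigma$ *fits* $c$ if some state of profile $\tau$ has an $a$-successor of profile $\sigma$. In that case, attaching a new $a$-successor of profile $\sigma$ to a tree node of profile $\tau$ changes the profile of no old node. Since runs can be continued, we can choose an $a$-successor $f(c,\sigma)$ of $e$ whose precondition holds in profile $\sigma$. Then $(f(c,\sigma),\sigma,a')$ is a context for every agent $a'$.

*Claim.* Let $\sigma$ and $\sigma'$ fit $c$, and let $N$ and $N'$ be trees whose roots have these profiles. If the result of $\mathsf U_{f(c,\sigma)}$ in $N$ is bisimilar to that of $\mathsf U_{f(c,\sigma')}$ in $N'$, then $\sigma=\sigma'$.

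To see this, take $q\notin D$ and make it true throughout $N$ and $N'$. The results remain bisimilar. Take a tree in which $q$ is false everywhere and a run from the root ends with $e$ at a node of profile $\tau$. Attach $N$ to that node as an $a$-successor, and in a second copy attach $N'$. The relabellings of the two trees agree on the old nodes, and by (1) they are bisimilar on the attached parts. By losslessness the two trees are bisimilar. The roots of $N$ and $N'$ are the only $q$-nodes at their depth, so they are bisimilar too. This proves the claim.

By Proposition 8, for each $\sigma$ fitting $c$ there is a basic formula $\psi_{c,\sigma}$ with the following property: for all $\sigma'$ fitting $c$, it holds after executing $\mathsf U_{f(c,\sigma')}$ in a state of profile $\sigma'$ iff $\sigma'=\sigma$. Likewise, for $p\in D$ there is a basic $\psi_p$ such that $p\leftrightarrow[\mathsf U]\psi_p$ is valid. Let $\tau^*$ be the profile of a state that has successors of all profiles for all agents. As $\mathsf U$ is total, $(e_0,\tau^*,a)$ is a context, and every profile fits it. Define $\mathsf W$ as follows.

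- The actual event has precondition $\top$ and assigns $p:=\psi_p$ for $p\in D$.
- The other events are the pairs $(c,\sigma)$ with $\sigma$ fitting $c$. Such an event has precondition $\psi_{c,\sigma}$ and gives the atoms of $D$ the values they have in $\sigma$.
- The $a$-successors of the actual event are the pairs with context $(e_0,\tau^*,a)$. Those of $(c,\sigma)$ are the pairs with context $(f(c,\sigma),\sigma,a)$.

Let $M$ be a tree. By induction on depth, the path to each non-root node $t$ of $M^{\mathsf U}$ has exactly one run of $\mathsf W$. This run ends with a pair $(c,\sigma)$ such that $\sigma$ is the profile of $t$ in $M$, and some run of $\mathsf U$ in $M$ ends with $f(c,\sigma)$ at $t$. Indeed, the event at the parent determines $c$, the profile $\sigma$ of $t$ fits $c$, and $f(c,\sigma)$ continues the run of $\mathsf U$. By (1), the node $t$ of $M^{\mathsf U}$ then satisfies $\psi_{c,\sigma}$ and no other $\psi_{c,\sigma'}$. So $\mathsf W$ restores the valuation at every node, and it reverses $\mathsf U$.

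Every element of $\mathbb F$ is bisimilar to a result of $\mathsf U$. Hence $\mathsf W;\mathsf U$ fixes every element of $\mathbb F$ up to bisimilarity. Suppose that $\mathsf W;\mathsf U$ does not keep some state. This is witnessed by a path and finitely many basic formulas, so by truncation it does not keep some finite tree. Name the nodes of that tree by finitely many unmentioned atoms. The named tree is bisimilar to an element of $\mathbb F$, which contradicts Proposition 7(1). So $\mathsf W;\mathsf U$ keeps every state, and $\mathsf U$ reverses $\mathsf W$. ∎

Injectivity on finite trees alone would not have sufficed. The public assignment $p:=p\oplus\langle a\rangle p$ is injective on $\mathbb F$, by induction on height. Yet it merges two reflexive one-state models that differ only on $p$. A decision procedure has to detect this kind of loss as well.

**Theorem 12.** A total basic update is lossless on $\mathcal K$ iff it is reversible on $\mathcal K$. In that case it is a relabelling and has a two-sided total basic inverse. The property is decidable.

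*Proof.* Only decidability remains. Let $\mathsf U'$ be $\mathsf U$ with each mentioned atom $p\in D$ replaced by a new atom $p'$, and let
$$\kappa\ =\ \langle A^*\rangle\bigvee_{p\in D}(p\oplus p')\ \wedge\ [\mathsf U][\mathsf U'][A^*]\bigwedge_{p\in D}(p\leftrightarrow p').$$
Suppose that $\mathsf U$ is a relabelling. Then $\kappa$ holds at the root of a tree iff the unprimed and primed atoms describe two different valuations of $D$ with the same relabelling. We show that $\kappa$ is satisfiable iff $\mathsf U$ is not lossless.

If $\kappa$ is satisfiable, it holds in a countable tree by (F3). Take the two valuations of $D$ on that tree, and extend both by the same naming of the nodes with atoms outside $D$. The two models are not bisimilar, but their relabellings coincide.

Conversely, take two non-bisimilar states with bisimilar results, and an infinite cardinal $\nu$ at least the size of both models. Unravel both, taking $\nu$ copies of every successor, to obtain trees $M_1$ and $M_2$. In $M_1^{\mathsf U}$ and $M_2^{\mathsf U}$, each node has either no or exactly $\nu$ many $a$-successors in each bisimilarity class. Since their roots are bisimilar, an isomorphism between them can be built level by level. Identify the two frames along it. Then $M_1$ and $M_2$ agree outside $D$, differ on $D$, and have the same relabelling. So $\kappa$ is satisfiable.

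The procedure is now as follows. Decide whether $\kappa$ is satisfiable. If it is, then $\mathsf U$ is not lossless, by the above if it is a relabelling and by Proposition 10 if it is not. If $\kappa$ is unsatisfiable, then $\mathsf U$ is reversible iff it is a relabelling. Search in parallel for a reversing update (Proposition 7) and for a path in $\mathbb F$ violating Definition 9. By truncation, exactly one search succeeds. ∎

### 3.2 Fresh atoms at no cost

The counting argument needs states without successors, and S5 models have none. There an update can store information in the agents' higher-order uncertainty. In [9], fresh atoms store the values of pre- and postconditions. We show that on $\mathcal S5$ such storage can be had without overwriting anything.

From now on $A=\{a,b\}$, and $\bar\imath$ is the agent other than $i$. An *$i$-cell* of an S5 model or update is an equivalence class for agent $i$; we regard $a$-cells as distinct from $b$-cells. It helps to think of the cells as the vertices of a bipartite graph, with each state or event as an edge joining its two cells.

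**Definition 13 (Recording update).** Let $Q$ be a finite set of additional atoms, disjoint from $P$. A *recording update* is a total propositional S5 update over $P$ in which every event also assigns $\top$ or $\bot$ to each atom of $Q$. The actual event must assign $\bot$ to all of them.

The results of a recording update are models over $P\cup Q$, and they are compared on all these atoms. A reversing update may read $Q$, and has to restore only $P$.

We remove the additional atoms one at a time. The value of $q\in Q$ is split into two bits, one known to each agent. Each bit is then displayed by the shape of a small appendage to that agent's cell. The appendages use one arbitrary atom $p\in P$.

**Definition 14 (Update $\mathsf H$).** The *main* events are $h_{jk}$ for $j,k\in\{0,1\}$, and $h_{00}$ is actual. They change no atom. The precondition of $h_{jk}$ is $q$ if $j\ne k$, and $\neg q$ otherwise. It lies in an $a$-cell $C(a,j)$ and a $b$-cell $C(b,k)$.

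All further events have precondition $\top$. Each of the four cells $C=C(i,j)$ also contains an event $C^+$ with $p:=\top$ and an event $C^-$ with $p:=\bot$. If $j=1$ there are two more events, $C^{++}$ with $p:=\top$ and $C^{+-}$ with $p:=\bot$. Then $\{C^+,C^{++}\}$ is an $\bar\imath$-cell and $\{C^{++},C^{+-}\}$ is an $i$-cell. All remaining cells are singletons.

**Proposition 15.** From a recording update $\mathsf U$ one can compute a total propositional S5 update $\mathsf U^\circ$ over $P$ such that:

1. two states in $\mathcal S5$ have bisimilar results under $\mathsf U^\circ$ iff they do under $\mathsf U$;
2. if a basic public update reverses $\mathsf U$ on $\mathcal S5$, then a basic public update reverses $\mathsf U^\circ$ on $\mathcal S5$.

*Proof.* Let $N$ be an S5 model over $P\cup Q$. We first recover $N$ from $N\otimes\mathsf H$ without reading $q$. Put
$$\mu=\bigwedge_{i\in A}(\langle i\rangle p\wedge\langle i\rangle\neg p),\qquad \iota_i=\langle i\rangle(\neg\mu\wedge\langle\bar\imath\rangle[i]\neg\mu).$$
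The formula $\mu$ holds exactly at the pairs with a main event. Such a pair $(s,h)$ has access to $(s,C^+)$ and $(s,C^-)$ for both cells $C$ of $h$. On the other hand, at a pair whose event was added for $C(i,j)$, the atom $p$ is constant on the $\bar\imath$-cell.

At a main pair $(s,h)$ with $h\in C=C(i,j)$, the formula $\iota_i$ holds iff $j=1$. If $j=1$, go to $(s,C^+)$ and then to $(s,C^{++})$. If $j=0$, the two diamonds can only lead to a pair $(t,C^\pm)$. Its $i$-cell contains a main pair, because $t$ satisfies the precondition of one of the two main events in $C$.

Let $\mathsf G$ be the public update with precondition $\mu$ and postcondition $q:=\iota_a\oplus\iota_b$. It retains the main pairs and gives each $(s,h)$ the valuation of $s$. Projection to $N$ is then a bisimulation, again because each cell $C(i,j)$ has a main event executable at any given state.

Now let $\mathsf U_1$ be $\mathsf U;\mathsf H$ with $q$ discarded. Explicitly, its events are the pairs $(e,h)$ such that the value that $e$ gives to $q$ satisfies $\mathsf{pre}(h)$, with componentwise relations. The conditions are those of $e$, except that $h$ may override the assignment to $p$. With actual event $(e_0,h_{00})$, this is a recording update for $Q\setminus\{q\}$.

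Results of $\mathsf U$ become results of $\mathsf U_1$ by executing $\mathsf H$ and discarding $q$, and $\mathsf G$ turns them back up to bisimilarity. By (F1), claim 1 holds for $\mathsf U_1$. If $\mathsf W$ reverses $\mathsf U$, then $\mathsf G;\mathsf W$ with $q$ discarded reverses $\mathsf U_1$, which gives claim 2 by (F2). Repeat until $Q$ is empty. ∎

### 3.3 Reversal on S5 models

We construct an update that makes two copies of the model, one faithful and one in which $p$ is flipped at certain states. To recover $p$ one must find out which copy one is in. This will be possible wherever the model visibly fails to describe a tiling of the plane.

**Definition 16 (Tiling system).** Let $\Delta=\{(\pm1,0),(0,\pm1)\}$. A *tiling system* $\mathcal T=(T,L,T_1,T_2)$ has a finite set $T$ of tiles, subsets $T_1,T_2\subseteq T$, and a set $L\subseteq T\times\Delta\times T$ such that $(x,\delta,y)\in L$ iff $(y,-\delta,x)\in L$. A *tiling* is a map $\pi:\mathbb Z^2\to T$ with $(\pi(z),\delta,\pi(z+\delta))\in L$ for all $z$ and $\delta$. It is *marked* if it uses a tile from $T_1$ and a tile from $T_2$.

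Fix $\mathcal T$. Let $D\subseteq P$ consist of one atom for each triple in $L$, and let $p\in P\setminus D$. A *grid state* is a state at which exactly one atom of $D$ is true. If this atom is $(x,\delta,y)$, the state *reads* $(x,\delta,y)$ from its $a$-cell and $(y,-\delta,x)$ from its $b$-cell. We use the following propositional formulas over $D$.

- $\gamma$: this is a grid state.
- $\mathsf{read}_i(x,\delta,y)$: this is a grid state reading $(x,\delta,y)$ from its $i$-cell.
- $\mathsf{read}_i(\delta)$: the same, for some $x$ and $y$.
- $\theta$: this is a grid state, and one of its two tiles is in $T_2$.

**Definition 17 (Rules and faults).** A *rule* is a tuple $r=(i,\alpha_0,\beta_0,\alpha_1,\beta_1)$, with $i\in A$, of one of the following kinds. All triples range over $L$.

- **(R1)** $\alpha_j=\mathsf{read}_i(\delta_j)$ and $\beta_j=\mathsf{read}_{\bar\imath}(\varepsilon_j)$, where $\delta_0+\varepsilon_0=\delta_1+\varepsilon_1$.
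- **(R2)** $\alpha_0=\alpha_1=\mathsf{read}_i(x,\delta,y)$, $\beta_0=\mathsf{read}_{\bar\imath}(y',\varepsilon,x')$ and $\beta_1=\bot$, where either $y'\neq y$, or $\varepsilon=-\delta$ and $x'\ne x$.
- **(R3)** $\alpha_0=\alpha_1=\mathsf{read}_i(x,\delta,y)$, $\beta_0=\neg\gamma$ and $\beta_1=\bot$, where $y\notin T_1$.

For a rule $r$ and a basic formula $\chi$ over $D$, put
$$\lambda_j(r,\chi)=\langle i\rangle\big(\alpha_j\wedge\langle\bar\imath\rangle(\beta_j\wedge\langle i\rangle\chi)\big).$$
Write $\Diamond_\eta\varphi$ for $\langle a\rangle(\eta\wedge\varphi)\vee\langle b\rangle(\eta\wedge\varphi)$. A *fault* is a formula $\Diamond_\gamma^n(\lambda_0(r,\chi)\oplus\lambda_1(r,\chi))$ with $n\ge0$.

Rule (R1) asks that two-step walks with the same displacement lead to indistinguishable places. Rules (R2) and (R3) forbid certain two-step walks. There are finitely many rules but infinitely many faults.

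**Proposition 18.** Let $s$ be a grid state of a connected S5 model $M$ that satisfies no fault. Then $\mathcal T$ has a tiling. If moreover $s$ satisfies $\theta$ and $M$ has a non-grid state, then $\mathcal T$ has a marked tiling.

*Proof.* Let $G$ be the set of grid states reachable from $s$ through grid states. We consider only cells that meet $G$. Every formula $\lambda_0(r,\chi)\leftrightarrow\lambda_1(r,\chi)$ holds throughout $G$.

By the first case of (R2), with $\chi=\top$, all grid states in a cell $X$ read the same first tile from $X$. Call it the tile of $X$. A *$\delta$-step* leads from one cell of a grid state to its other cell, where $\delta$ is the direction read from the first. Every $\delta$-step can be retraced as a $(-\delta)$-step. So (R1), for the pairs $\delta,-\delta$ and $\varepsilon,-\varepsilon$ and with $\chi=\top$, shows that every cell has an $\varepsilon$-step for every $\varepsilon\in\Delta$.

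For a word $w$ over $\Delta$, let $\mathrm{tiles}(X,w)$ be the non-empty set of tiles at the ends of $w$-walks from $X$. For all $i$, $w$ and $x$ there is a basic $\chi$ over $D$ such that $\langle i\rangle\chi$ holds on an $i$-cell $X$ iff $x\in\mathrm{tiles}(X,w)$. For the empty word, take the disjunction of the formulas $\mathsf{read}_i(x,\delta,y)$. For $\delta w$, take $\mathsf{read}_i(\delta)\wedge\langle\bar\imath\rangle\chi'$, where $\chi'$ is the formula for $\bar\imath$, $w$ and $x$.

Hence (R1) gives $\mathrm{tiles}(X,\delta\varepsilon w)=\mathrm{tiles}(X,\varepsilon\delta w)$ for every $X$. Taking unions over the ends of the walks for a prefix, we see that permuting the letters of $w$ does not change $\mathrm{tiles}(X,w)$. By the second case of (R2), appending the two letters $\delta,-\delta$ does not change it either. So $\mathrm{tiles}(X,w)$ depends only on $X$ and the sum of $w$.

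This set is a singleton. If $w$-walks from $X$ end in $Y$ and $Y'$, then a walk with sum zero leads from $Y$ to $Y'$, so these cells have the same tile.

Fix a cell $X_0$ of $s$, and let $\pi(z)$ be the element of $\mathrm{tiles}(X_0,w)$ for words $w$ with sum $z$. Extending a walk by a $\delta$-step shows that $(\pi(z),\delta,\pi(z+\delta))\in L$. So $\pi$ is a tiling, and it uses the tile of every cell meeting $G$. If $s$ satisfies $\theta$, one of these tiles is in $T_2$. If $M$ has a non-grid state, the first such state on a path from $s$ lies in a cell meeting $G$. By (R3), the tile of that cell is in $T_1$. ∎

The update attaches to copy $j$ a *probe* for each rule. The probe follows $\alpha_j$ and then $\beta_j$, and ends in a third, reference copy of the model. It displays the rule but not $j$. Since it ends in a whole copy of the model, a single probe tests the rule for all $\chi$ at once.

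**Definition 19 (Update $\mathsf U_{\mathcal T}$).** The additional atoms are $q_*$ and one atom $q_r$ for each rule. They are set to false unless stated otherwise. The events are as follows, for $j\in\{0,1\}$ and each rule $r=(i,\alpha_0,\beta_0,\alpha_1,\beta_1)$.

| event | precondition | postconditions |
|---|---|---|
| $e_{00}$ (actual) | $\top$ | none |
| $e_{11}$ | $\top$ | $p:=p\oplus\theta$ |
| $e_{01},\ e_{10}$ | $\neg\gamma$ | none |
| $e_*$ | $\top$ | $q_*:=\top$ and $p:=\bot$ |
| $f_{rj}$ | $\alpha_j$ | $q_r:=\top$; all atoms of $D\cup\{p\}$ become false |
| $g_{rj}$ | $\beta_j$ | $q_r:=\top$; all atoms of $D\cup\{p\}$ become false |

Each agent $i$ has cells $C(i,0)$, $C(i,1)$ and $C(i,*)$. The event $e_{jk}$ lies in $C(a,j)$ and $C(b,k)$, and $e_*$ lies in $C(a,*)$ and $C(b,*)$. For a rule $r$ with agent $i$, the event $f_{rj}$ lies in $C(i,j)$, the event $g_{rj}$ lies in $C(i,*)$, and $\{f_{rj},g_{rj}\}$ is a further $\bar\imath$-cell.

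**Proposition 20.**

1. If $\mathcal T$ has no tiling, then a basic public update reverses $\mathsf U_{\mathcal T}$ on $\mathcal S5$.
2. If $\mathcal T$ has no marked tiling, then $\mathsf U_{\mathcal T}$ is lossless on $\mathcal S5$.
3. If $\mathcal T$ has a marked tiling, then two states in $\mathcal S5$ that differ on a basic formula have isomorphic results.

*Proof.* Let $m$ say that all additional atoms are false. In $M\otimes\mathsf U_{\mathcal T}$ it defines the *main part*, which consists of the pairs $(s,e_{jk})$. Projection from the main part to $M$ is a bisimulation for the atoms of $P\setminus\{p\}$. For the back condition use $e_{00}$ and $e_{11}$, which are executable everywhere. Likewise, $q_*$ defines a copy of $M$ in which the atoms of $D$ are unchanged.

Write $\varphi^\eta$ for $\varphi$ with all modalities restricted to $\eta$-states. For a rule $r$ with agent $i$, and $\chi$ basic over $D$, put
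$$\rho(r,\chi)=\langle i\rangle\big(q_r\wedge\langle\bar\imath\rangle\langle i\rangle(q_*\wedge\chi^{q_*})\big).$$
From $(s,e_{jj})$, the three diamonds can only pass through $f_{rj}$, $g_{rj}$ and $e_*$, in that order. So $\rho(r,\chi)$ holds at $(s,e_{jj})$ iff $M,s\models\lambda_j(r,\chi)$. For a fault $F=\Diamond^n_\gamma(\lambda_0(r,\chi)\oplus\lambda_1(r,\chi))$, put
$$\widehat F=\Diamond^n_{m\wedge\gamma}\big(\lambda_0(r,\chi)^m\oplus\rho(r,\chi)\big).$$
A step from $(s,e_{jj})$ to an $(m\wedge\gamma)$-state retains the event $e_{jj}$, and at $(t,e_{jj})$ the inner formula has the value of $\lambda_0\oplus\lambda_j$ at $t$. Therefore
$$(s,e_{jj})\models\widehat F\quad\text{iff}\quad j=1\text{ and }M,s\models F.\tag{3}$$

*Claim 1.* By Proposition 18, every $\theta$-state of an S5 model satisfies a fault. By compactness there are faults $F_1,\dots,F_n$ such that $\theta\to F_1\vee\dots\vee F_n$ is valid on $\mathcal S5$. Take the public update with precondition $m$ and postcondition
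$$p:=p\oplus\big(\theta\wedge(\widehat F_1\vee\dots\vee\widehat F_n)\big).$$
The only main pairs over a $\theta$-state have event $e_{00}$ or $e_{11}$. So by (3) this update flips $p$ exactly where $\mathsf U_{\mathcal T}$ did. Afterwards, projection to $M$ is a bisimulation for all of $P$.

*Claim 2.* Let $(M,s)$ and $(M',s')$ have bisimilar results. We may assume both models connected. The bisimulation restricts to a bisimulation $Z$ between the main parts. Projecting both sides gives a relation $Z'$ between $M$ and $M'$ that links $s$ to $s'$ and is a bisimulation apart from $p$.

If all states of $M$ are grid states, the same is true of $M'$. In each main part, the connected component of the actual state is then the $e_{00}$-copy of the initial model. So the initial states are bisimilar.

Otherwise, by Proposition 18, every $\theta$-state of $M$ satisfies a fault. Let $Z$ link $(t,e)$ to $(t',e')$. Then $t$ and $t'$ agree on basic formulas over $D$. If they falsify $\theta$, neither event changes $p$. If they satisfy $\theta$, they satisfy a common fault, both events are among $e_{00}$ and $e_{11}$, and (3) gives $e=e'$. In both cases $t$ and $t'$ agree on $p$. So $Z'$ is a bisimulation.

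*Claim 3.* Let $\pi$ be a marked tiling, translated so that $\pi(0,0)\in T_1$. Take as states the edges of the square lattice $\mathbb Z^2$. The four edges at a point $z$ form an $a$-cell if the coordinate sum of $z$ is even, and a $b$-cell if it is odd. Call these the *lattice cells*. Let the edge from $z$ to $z+\delta$ read $(\pi(z),\delta,\pi(z+\delta))$ from the cell $z$.

Add two states $s_0$ and $s_1$ at which all atoms are false. The state $s_1$ joins the $a$-cell of the origin, $\{s_0,s_1\}$ is a $b$-cell, and $\{s_0\}$ is an $a$-cell. In $M$ all atoms outside $D$ are false everywhere. The model $M'$ differs only in that $p$ is true at the $\theta$-states. There is such a state, so $(M,s_0)$ and $(M',s_0)$ differ on a basic formula.

No precondition contains $p$, so the two results have the same frame. We define a permutation $\Phi$ of it. Over each lattice $i$-cell, $\Phi$ will exchange the cells for $C(i,0)$ and $C(i,1)$. It will preserve all other cells for $C(i,0)$, $C(i,1)$ and $C(i,*)$.

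- Let $\sigma_i(s)$ be $1$ if the $i$-cell of $s$ is a lattice cell, and $0$ otherwise. Put $\Phi(s,e_{jk})=(s,e_{j\oplus\sigma_a(s),\,k\oplus\sigma_b(s)})$. This pair exists. At grid states $e_{00}$ and $e_{11}$ are exchanged, and at $s_0$ and $s_1$ all four events are executable.
- Fix all pairs $(s,e_*)$.
- Let $r$ be of kind (R1), with agent $i$. For each $j$, the $\bar\imath$-cells over $\{f_{rj},g_{rj}\}$ correspond one-to-one to the lattice $i$-cells $z$. The cell for $z$ has two elements: the edge from $z$ to $z+\delta_j$ paired with $f_{rj}$, and the edge from there to $z+\delta_j+\varepsilon_j$ paired with $g_{rj}$. The start and end points do not depend on $j$. Exchange the cells for $j=0$ and $j=1$, matching the $f$-pairs and the $g$-pairs.
- Let $r$ be of kind (R2) or (R3), with agent $i$. No $\bar\imath$-cell of $M$ contains both an $\alpha_0$-state and a $\beta_0$-state, and $\beta_1=\bot$. So no $f$-pair for $r$ shares an $\bar\imath$-cell with a $g$-pair. Exchange $(s,f_{r0})$ with $(s,f_{r1})$, and fix all $(s,g_{r0})$.

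All $f$-pairs lie over grid states, and hence over lattice cells. So the four clauses together map $a$-cells onto $a$-cells and $b$-cells onto $b$-cells. The map $\Phi$ also carries the valuation of $M\otimes\mathsf U_{\mathcal T}$ to that of $M'\otimes\mathsf U_{\mathcal T}$. At a probe pair only $q_r$ is true, at $(s,e_*)$ the atom $p$ is erased, and at a $\theta$-state the exchange of $e_{00}$ and $e_{11}$ compensates for the difference in $p$. Finally, $\Phi$ fixes $(s_0,e_{00})$. ∎

**Theorem 21.** Consider total propositional S5 updates for two agents.

1. Reversibility on $\mathcal S5$ is $\Sigma^0_1$-complete. This remains so on finite S5 models, and also if the reversing update is required to be basic and public.
2. Losslessness on $\mathcal S5$ is $\Pi^0_2$-hard.

*Proof.* By Proposition 15, the three claims of Proposition 20 hold for the ordinary update $\mathsf U_{\mathcal T}^\circ$, with bisimilar results in the third.

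(1) Proposition 7 gives membership in $\Sigma^0_1$ and shows that the restriction to finite models makes no difference. For hardness take $T_1=T_2=T$, so that every tiling is marked. If there is no tiling, a basic public update reverses $\mathsf U^\circ_{\mathcal T}$. If there is one, then $\mathsf U^\circ_{\mathcal T}$ is not lossless, and no update reverses it. By Berger's theorem [6], the non-existence of a tiling is $\Sigma_1^0$-complete.

(2) The update $\mathsf U^\circ_{\mathcal T}$ is lossless iff $\mathcal T$ has no marked tiling. We reduce to this the $\Pi^0_2$-complete problem whether a deterministic Turing machine halts on all inputs $1^n$, using the usual encoding of computations in the plane.

Colour $\mathbb Z^2$ with symbols of three kinds. There is one *lower* symbol. The *middle* symbols are $\mathtt L,\mathtt O,\mathtt I,\mathtt E,\mathtt B$. An *upper* symbol is a tape symbol, possibly together with a non-halting machine state. Middle symbols also stand for tape squares: $\mathtt I$ for a 1, $\mathtt O$ for a blank scanned in the initial state (assumed non-halting), and the rest for blanks. Impose these constraints.

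- Horizontal neighbours are of the same kind.
- Above a lower symbol is a lower or middle symbol. Above any other symbol is an upper symbol.
- The allowed horizontal pairs of middle symbols are $\mathtt{LL},\mathtt{LO},\mathtt{OI},\mathtt{OE},\mathtt{II},\mathtt{IE},\mathtt{EB},\mathtt{BB}$.
- Each upper symbol follows from the three symbols below it by the transition function.

A colouring has at most one middle row. If it contains both $\mathtt O$ and $\mathtt E$, that row is $\cdots\mathtt{LLO}\,\mathtt I^n\,\mathtt{EBB}\cdots$ for some $n$, and the rows above it are an infinite computation on $1^n$. Conversely, every such computation gives a colouring containing both symbols.

Take as tiles the allowed blocks of width 3 and height 2, and let $L$ require neighbouring blocks to agree where they overlap. Let $T_1$ and $T_2$ consist of the blocks containing $\mathtt O$ and $\mathtt E$, respectively. There is no marked tiling iff the machine halts on all inputs. ∎

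**Corollary 22.** There is a total propositional S5 update for two agents that is lossless on $\mathcal S5$ and that no update reverses on $\mathcal S5$, not even one that uses common knowledge.

*Proof.* Otherwise the two properties in Theorem 21 would coincide, and a $\Pi_2^0$-hard set would be recursively enumerable. ∎

**Corollary 23.** For total propositional two-agent S5 updates that are reversible on $\mathcal S5$, no computable function of their length bounds the length of a shortest reversing update.

*Proof.* Such a bound and Proposition 7 would decide reversibility. ∎

Losslessness has a linguistic counterpart: whatever can be said about the initial state can be rephrased as a statement about the result. For this version we obtain the exact complexity.

**Corollary 24.** For total basic updates $\mathsf U$ and two agents, the following property is $\Pi^0_2$-complete: for every basic $\varphi$ there is a basic $\psi$ such that $\varphi\leftrightarrow[\mathsf U]\psi$ is valid on $\mathcal S5$.

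*Proof.* The upper bound follows from (F3). If $\mathcal T$ has no marked tiling, then $\mathsf U^\circ_{\mathcal T}$ is lossless and has the property by Proposition 8. If $\mathcal T$ has a marked tiling, the property fails by Propositions 20(3) and 15. ∎

## 4 Comparison to other work

**Dynamic epistemic logic.** The closest earlier result is the arbitrary change theorem of van Ditmarsch and Kooi [9], in which the transforming event depends on both states. Theorem 21 shows what happens when the way back must be the same for all finite S5 states. Logics with converse events [3] add a modality that looks into the past. They do not ask whether a further event can restore it. Action emulation [11] characterizes when two purely epistemic action models have the same effect, and Proposition 7 is a simple test of that kind for equivalence with the trivial event. Klein and Rendsvig [19] treat updates as continuous maps on spaces of models, which is the viewpoint behind Proposition 8.

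**Planning.** Eiter, Erdem and Faber [10] study the reversal of actions when the state to be restored is unknown. Our notion is the epistemic analogue of the *uniform reversibility* of Morak, Chrpa, Faber and Fišer [20]. In those settings the state space is finite and the problems are decidable. Epistemic plan existence is undecidable [8] (see [1] for a recent proof), but it concerns unboundedly many events executed from one given state, and it becomes decidable for propositional pre- and postconditions [22]. Theorem 21 concerns one propositional event executed once. Its undecidability comes from the quantification over initial states.

**Cellular automata.** An injective cellular automaton on $\mathbb Z^d$ is surjective, and its inverse is again a cellular automaton [21]. Reversibility is decidable in one dimension [2] and, by Kari's theorem, undecidable in two [18]. We borrow two ideas from this area. One is the passage from injectivity to surjectivity through finite approximations, familiar from work on Gottschalk's surjunctivity [15]. The other is Kari's idea of masking a bit so that it can be recovered from an error in a tiling. Updates on $\mathcal S5$ differ from cellular automata in that injectivity does not yield an inverse (Corollary 22).

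**Tree transducers and grids.** Injectivity is undecidable for deterministic top-down tree transducers [12, 13]. These devices work on finite ordered trees and may change the alphabet and the depth of subtrees. Total updates have neither freedom, and their results are compared up to bisimilarity. Theorem 12 shows that the undecidability does not simply carry over. Forcing a grid by commutation principles is standard for products of modal logics [14], as is the use of tilings for lower bounds in program logics [16]. In our setting the models are not assumed to satisfy such principles, and the logic is decidable. It is the update that exposes every failure of them.

## 5 Further research

The procedure of Theorem 12 comes with no useful complexity bound, and it would be good to know the complexity of reversibility on $\mathcal K$. The proof also depends on totality, on the absence of common knowledge, and on the supply of unmentioned atoms. We have not determined what happens on $\mathcal K$ when the set of atoms is finite and an update may mention all of them.

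On $\mathcal S5$ we have only a lower bound for losslessness. A matching upper bound would follow if the property in Corollary 24 implied losslessness for basic updates, but we do not know whether it does. We also leave open whether two-sided invertibility is decidable on $\mathcal S5$, and how these problems behave on KD45 models.
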